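# Polynomial Lower Bounds for Parallelization in Time, with Applications to Constrained Model Predictive Control and Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A Newton step in Model Predictive Control (MPC) can be computed in parallel time logarithmic in the horizon $N$. This paper gives evidence that no such speedup exists for the full problem with inequality constraints. Any computation with $T$ steps and polylogarithmic memory is encoded in the first optimal input of a linear-quadratic MPC problem. The problem has horizon $T^{O(1)}$, polylogarithmically many states, one nonnegative input, and data with $O(\log T)$ bits. Hence, unless $\mathsf{SC}\subseteq\mathsf{NC}$, no solver with polynomial work has parallel time polynomial in the state dimension and $\log N$. Under a sequentiality assumption from cryptography, time $N^{1/4-o(1)}$ is needed. The same holds for linear programs of polylogarithmic treewidth. For convex stage costs given by an oracle, $N^{1/3-o(1)}$ rounds are needed unconditionally. Finally, approximate stochastic dynamic programming with polylogarithmically many states is shown to be complete for $\mathsf{SC}$.

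**Keywords** Model Predictive Control, Parallel Computation, Lower Bounds, Treewidth, Dynamic Programming

## 1 Introduction

In linear MPC a convex quadratic program (QP) has to be solved within each sampling interval. It is therefore important to know how far parallel hardware can reduce the solution time for long horizons. Nielsen and Axehill [1] showed that the equality constrained problem defining a Newton step can be split in time, condensed and solved in $O(\log N)$ parallel stages. Inequality constraints are handled by a sequence of such steps, and that sequence remains serial.

Parallelization in time has since been extended to deterministic dynamic programming [2] and scenario trees [3], and it is used inside splitting methods [4]. The number of Newton steps certified for interior-point methods is, however, of order $\sqrt N$, up to factors depending on the stage dimension and the accuracy [5, 6]. For linear programs (LPs) of small treewidth, Dong, Lee and Ye [7] obtain nearly linear total work while keeping a square-root iteration count. They observe that an iteration count polynomial in the treewidth, up to logarithms, would call for a substantially new algorithm [7, Sec. 1.2.3].

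Earlier lower bounds do not exclude such an algorithm. Results such as [8] concern particular path-following methods. LPs and Markov decision processes (MDPs) are $\mathsf P$-complete [9, 10], and hardness of approximation follows from interactive and no-signaling proofs [11, 12]. These approximation results do not keep the treewidth or the number of states small. The oracle lower bounds in [13, 14] use functions that couple all variables.

The main contribution of this paper is a proof that a constrained problem can hold a long serial computation even when both its state dimension and its required precision are small. The obstacle is that convex constraints cannot round a value to a bit. A direct simulation multiplies errors by a constant in each step, so $T$ steps need $\Theta(T)$ bits of precision. Here the simulation is split into copies, in such a way that almost all of the error enters copies where it cannot grow. This brings the error gain close to one, so that many simulations can be connected in series, and the procedure is then repeated. The copies follow one another along the horizon and share the same few states.

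The polynomial encoding and its line restrictions are standard in interactive proofs [11, 15], as is the link between small-memory verifiers and games against chance [11, 16]. The recursion is similar in spirit to [17]. The new ingredients are the gain reduction in Lemma 3 and its recursive layout in time.

In this paper $\mathbb Z_{i,j}=\{i,\dots,j\}$, $\mathbb F_q$ is the field with $q$ elements, and $\delta_c$ is the unit vector with index $c$. The sum of the entries of a nonnegative vector $v$ is called its mass and is written $|v|$. Logarithms have base two.

Section 2 states the problem and the assumptions, and Section 3 recalls the encoding. Section 4 turns a program into an MPC problem. Section 5 derives the lower bounds, and Section 6 concludes.

## 2 Problem Formulation

The problem considered is the one in [1], without cross terms:

$$
\begin{aligned}
\min_{\mathsf x,\mathsf u}\quad & J(\mathsf u)=\frac12\sum_{t=0}^{N-1}\big(x_t^\top Q_{x,t}x_t+u_t^\top Q_{u,t}u_t\big)+\frac12x_N^\top Q_{x,N}x_N\\
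\text{s.t.}\quad & x_0=\bar x_0,\qquad x_{t+1}=A_tx_t+B_tu_t,\qquad u_t\ge0,\qquad t\in\mathbb Z_{0,N-1}.
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $Q_{x,t}\succeq0$ and $Q_{u,t}\succ0$, so the minimizer $\mathsf u^*$ is unique. An algorithm is said to *solve* (1) if it returns $u_0^*$ with error at most $1/5$.

A parallel algorithm is a logspace-uniform family of Boolean circuits of bounded fan-in. Its *work* is the size and its *time* is the depth. The class $\mathsf{NC}$ consists of the problems solvable with polynomial work in polylogarithmic time. The class $\mathsf{SC}$ consists of those solvable by one serial machine in both polynomial time and polylogarithmic memory. A map computable in logarithmic space can be evaluated with polynomial work in time $O(\log^2 n)$, where $n$ is the input length. See [18] for background.

A *program* $\Pi$ has $S$ one-bit registers, initially zero, and $T$ instructions of the form

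$$a_l:=\varphi(a_i,a_j),\qquad \varphi:\{0,1\}^2\to\{0,1\}.\tag{2}$$

Its output $\operatorname{out}(\Pi)$ is the final value of a designated register $o$.

Every language in $\mathsf{SC}$ reduces in logarithmic space to evaluating programs with $S\le(\log T)^\sigma$, for a constant $\sigma$ depending on the language. Indeed, the machine configuration can be kept in the registers. Each machine step then takes polynomially many instructions, into which the input word is written.

The following assumptions are used only where they are named.

**Assumption 1.** $\mathsf{SC}\not\subseteq\mathsf{NC}$.

**Assumption 2.** For no $\delta>0$ can all programs with $S\le(\log T)^{3/2}$ be evaluated with work $T^{O(1)}$ in time $O(T^{1-\delta})$.

**Remark 1.** Tabulating all register contents gives a fast parallel evaluation, but its work is at least $2^S$, which is superpolynomial here. A failure of Assumption 2 would give a polynomial speedup for iterating any hash function computable with $O(S)$ registers and $S^{O(1)}$ instructions. The hardware needed would be only $2^{O(S^{2/3})}$. The absence of such speedups is the usual premise of iterated sequential functions [19]. Since (1) is solvable in polynomial time, an unconditional bound in this model would separate $\mathsf P$ from $\mathsf{NC}$.

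## 3 Standard Polynomial Encoding

Let $m,D$ be positive integers with $D^m\ge S$, and let $q$ be a prime such that

$$\kappa\triangleq mD/q\le 1/20 .$$

The registers are identified with points of the grid $G=(\mathbb Z_{0,D-1})^m\subset\mathbb F_q^m$, and unused registers stay zero. For $a\in\{0,1\}^G$, let $P_a$ be the unique polynomial over $\mathbb F_q$ that equals $a$ on $G$ and has degree less than $D$ in each variable.

A *claim* is a pair $c=(r,k)$ in $\mathcal C=\mathbb F_q^m\times\mathbb F_q$. It is *true for $a$* if $P_a(r)=k$, and *false for $a$* otherwise. There are $n_c=q^{m+1}$ claims. Define the encoding of $a$, and the error of $v\in\mathbb R_+^{\mathcal C}$ relative to $a$, by

$$E(a)\triangleq q^{-m}\sum_{c\text{ true for }a}\delta_c,\qquad e_a(v)\triangleq\sum_{c\text{ false for }a}v_c .$$

Then $|E(a)|=1$, the error is linear in $v$, and $0\le e_a(v)\le|v|$.

All variables in the systems of equations below are nonnegative. The *residual* $\rho$ of an assignment is the sum of the absolute violations of all equations. An assignment with $\rho=0$ is called *exact*.

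A *move* assigns to each claim $c$ a finite list $\mathcal M(c)$ of probability vectors on $\mathcal C$, called options. It connects a vector $v$ to a vector $v'$ through the equations

$$v_c=\sum_{p\in\mathcal M(c)}\lambda_{c,p}\quad(c\in\mathcal C),\qquad v'=\sum_{c}\sum_{p\in\mathcal M(c)}\lambda_{c,p}\,p .\tag{3}$$

Suppose that $e_{a'}(p)\ge\theta$ for every option of every claim that is false for $a$, where $0\le\theta\le1$. Summing (3) over the false claims, and over all claims, gives

$$e_{a'}(v')\ge\theta\,e_a(v)-\rho,\qquad \big||v'|-|v|\big|\le\rho .\tag{4}$$

The $i$th *line move* has, for the claim $(r,k)$, one option for each univariate polynomial $g$ of degree less than $D$ with $g(r_i)=k$. The option draws $s\in\mathbb F_q$ uniformly, replaces $r_i$ by $s$, and replaces $k$ by $g(s)$. The *mixing chain* consists of the line moves $1,\dots,m$ in series.

**Lemma 1.** *For every $a$, every assignment to a mixing chain from $v$ to $v'$ satisfies*

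$$e_a(v')\ge(1-\kappa)e_a(v)-\rho,\qquad\big||v'|-|v|\big|\le\rho .\tag{5}$$

*If $e_a(v)=0$, there is an exact assignment with $v'=|v|E(a)$ and all variables at most $|v|$.*

*Proof.* See Appendix A.1. ∎

## 4 Program decomposition and error reduction

In this section a program is converted into linear equations that tolerate inverse-polynomial residuals. One instruction is treated in Section 4.1, and the growth of errors is reduced in Section 4.2. The recursion and the MPC problem are given in Section 4.3.

### 4.1 Simulating one instruction

A *block* is a homogeneous system of linear equations in nonnegative variables. Among its variables are an input vector $y\in\mathbb R_+^{\mathcal C}$ and a separate output vector $z\in\mathbb R_+^{\mathcal C}$.

**Definition 1.** A block *simulates* $F:\{0,1\}^G\to\{0,1\}^G$ with *gain* $\alpha$ and *sensitivity* $\Gamma$ if the following holds for every $a$.

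1. There is an exact assignment with $y=E(a)$, $z=E(F(a))$ and all variables in $[0,1]$.
2. Every assignment satisfies
$$|z|\le|y|+\rho,\qquad e_{F(a)}(z)\le\alpha\,e_a(y)+\Gamma\rho .\tag{6}$$

**Lemma 2.** *Every instruction (2) is simulated by a block with gain $5$ and sensitivity $6$, consisting of one move and one mixing chain.*

*Proof.* Let $F$ be the map defined by (2). Let $\Lambda_l$ be the interpolating polynomial that is one at $l$ and zero elsewhere on $G$. Then

$$P_{F(a)}=P_a+\big(\varphi(a_i,a_j)-a_l\big)\Lambda_l .$$

Define the *instruction move* by giving the claim $(r,k)$ one option for each $(b_1,b_2,b_3)\in\{0,1\}^3$. The option chooses uniformly among the four claims

$$(i,b_1),\quad(j,b_2),\quad(l,b_3),\quad\big(r,\;k-(\varphi(b_1,b_2)-b_3)\Lambda_l(r)\big).\tag{7}$$

If all four are true for $a$, then $(r,k)$ is true for $F(a)$. Hence every option of a claim that is false for $F(a)$ has error at least $1/4$ relative to $a$. If $(r,k)$ is true for $F(a)$, the option $(a_i,a_j,a_l)$ contains only claims that are true for $a$.

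Connect $z$ to an intermediate vector by this move, and connect that vector to $y$ by a mixing chain. The option just described and Lemma 1 give the exact assignment. By (4) and (5), $|z|\le|y|+\rho$ and

$$e_a(y)\ge\tfrac{1-\kappa}{4}\,e_{F(a)}(z)-\rho\ge\tfrac15\,e_{F(a)}(z)-\rho .$$

This implies (6). ∎

### 4.2 Reducing the gain of a block

Connecting $T$ such blocks in series would give the gain $5^T$. To avoid this, the input is split into one part for each claim, and each part passes through its own copy of the block. A part that belongs to a false claim consists almost entirely of error. Its error can hardly grow, since mass is conserved. These parts also use up almost all the input error, which leaves very little to be amplified in the other parts.

Given a block $\mathcal B$, the *split block* $\mathcal R(\mathcal B)$ has input $y$ and output $z$, and consists of

- for each $c\in\mathcal C$, a copy of $\mathcal B$ with input $y^{(c)}$ and output $z^{(c)}$;
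- for each $c\in\mathcal C$, a mixing chain from $y_c\delta_c$ to $y^{(c)}$, where $y_c$ is entry $c$ of $y$;
- the equations
$$y=\sum_c y^{(c)},\qquad z=\sum_c z^{(c)} .\tag{8}$$

**Lemma 3.** *If $\mathcal B$ simulates $F$ with gain $5$ and sensitivity $\Gamma\ge6$, then $\mathcal R(\mathcal B)$ simulates $F$ with gain $1+5\kappa$ and sensitivity $\Gamma$.*

*Proof.* Fix $a$, and let true and false refer to $a$.

First let $y=E(a)$. For false $c$, set all variables of copy $c$ and its chain to zero. For true $c$, Lemma 1 gives $y^{(c)}=q^{-m}E(a)$, and copy $c$ receives the exact assignment of $\mathcal B$ scaled by $q^{-m}$. There are $q^m$ true claims, so (8) holds with $z=E(F(a))$.

Now consider any assignment. Let $\rho_c$ and $\mu_c$ be the residuals of copy $c$ and of its chain. Let $\rho_y$ and $\rho_z$ be the residuals of (8). These numbers sum to $\rho$. The mass satisfies

$$|z|\le\rho_z+\sum_c\big(|y^{(c)}|+\rho_c\big)\le|y|+\rho .$$

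Put $\eta=e_a(y)=\sum_{c\text{ false}}y_c$ and $\mu=\sum_{c\text{ false}}\mu_c$. For the false claims, the mass bounds in (5) and (6) give

$$\sum_{c\text{ false}}e_{F(a)}(z^{(c)})\le\sum_{c\text{ false}}|z^{(c)}|\le\eta+\mu+\sum_{c\text{ false}}\rho_c .\tag{9}$$

The error bound in (5) gives $\sum_{c\text{ false}}e_a(y^{(c)})\ge(1-\kappa)\eta-\mu$. The first equation in (8) gives $\sum_c e_a(y^{(c)})\le\eta+\rho_y$. Subtracting,

$$\sum_{c\text{ true}}e_a(y^{(c)})\le\kappa\eta+\mu+\rho_y .$$

Applying (6) to the copies with true $c$ therefore yields

$$\sum_{c\text{ true}}e_{F(a)}(z^{(c)})\le5(\kappa\eta+\mu+\rho_y)+\Gamma\sum_{c\text{ true}}\rho_c .\tag{10}$$

Adding (9) and (10), and using the second equation in (8),

$$e_{F(a)}(z)\le(1+5\kappa)\eta+6\mu+5\rho_y+\rho_z+\Gamma\sum_c\rho_c\le(1+5\kappa)\eta+\Gamma\rho .\qquad∎$$

### 4.3 Constructing the MPC problem

Let

$$K\triangleq\lfloor1/(4\kappa)\rfloor\ge5,\qquad L\triangleq\lceil\log_KT\rceil .$$

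Pad the program to length $K^L$ with instructions that change nothing, and apply Algorithm 1 with $\ell=L$.

---

**Algorithm 1** Block of level $\ell$ for $K^\ell$ consecutive instructions

1. If $\ell=0$, return the block from Lemma 2.
2. Divide the instructions into $K$ consecutive batches of equal length.
3. Build a block $\mathcal B_j$ of level $\ell-1$ for each batch $j\in\mathbb Z_{1,K}$.
4. Return $\mathcal R(\mathcal B_1),\dots,\mathcal R(\mathcal B_K)$ in series, with each output identified with the next input.

---

**Lemma 4.** *A block of level $\ell$ simulates its instructions with gain $5$ and sensitivity $6\cdot5^\ell$. It has at most $q^{(m+2)\ell}V$ variables, where $V\triangleq(m+11)n_cq^D$.*

*Proof.* For $\ell=0$ the first statement is Lemma 2. For $\ell\ge1$, induction and Lemma 3 show that each split block has gain $1+5\kappa$ and sensitivity $6\cdot5^{\ell-1}$. Exact assignments and mass bounds carry over to the series connection. Iterating (6) multiplies the input error, and each residual term, by at most

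$$(1+5\kappa)^K\le e^{5/4}<5 .$$

This proves the first statement.

A mixing chain has at most $mn_cq^D$ internal variables, so the number of variables at level zero satisfies $V_0\le V$. Furthermore,

$$V_\ell\le Kn_c\big(V_{\ell-1}+mn_cq^D\big)+(K+1)n_c\le Kn_c(V_{\ell-1}+V).$$

Since $2Kn_c\le q^{m+2}$, the size bound follows by induction. ∎

**Theorem 1.** *Fix an integer $m\ge2$ and reals $0<\sigma<m$ and $\gamma>0$. There is a logarithmic-space map from programs $\Pi$ with $S\le(\log T)^\sigma$, and $T$ sufficiently large, to problems (1) with the following properties.*

1. *$n_u=1$, $A_t=I$, $Q_{u,t}=1$, and $Q_{x,t}$ is diagonal.*
2. *$T\le N\le T^{m+2+\gamma}$, $n_x=(\log T)^{O(1)}$, and all data are rationals with $O(\log T)$ bits.*
3. *$J(\mathsf u^*)\le N/2$, and every $\mathsf u\ge0$ with $J(\mathsf u)\le N^2$ satisfies*
$$|u_0-\operatorname{out}(\Pi)|\le1/4 .$$

*Proof.* **Parameters.** Choose an integer $h\ge3$ such that $(m+2)h/(h-2)<m+2+\gamma$. By increasing $\sigma$ slightly, it may be taken rational. Let $D$ be an integer within a factor two above $(\log T)^{\sigma/m}$, and let $q$ be the smallest prime above $D^h$. For large $T$, one has $\kappa\le1/20$ and $K\ge q/D^2\ge q^{1-2/h}$. Since $K^L\le KT$,

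$$q^L\le(KT)^{h/(h-2)}=T^{h/(h-2)+o(1)} .\tag{11}$$

Since $\sigma<m$, also $V=2^{O(D\log D)}=T^{o(1)}$.

**Linear equations.** Take the block of level $L$, with input $y$ and output $z$. Add one variable $u_0$ and the *boundary equations*

$$y=E(0),\qquad q^mz_{(o,1)}-u_0=0,\qquad q^mz_{(o,0)}+u_0=1 .\tag{12}$$

Write the whole system as $M\mathsf u=d$, and let $N$ be its number of variables. Each instruction has at least one block, so $N\ge T$. Lemma 4 and (11) give $N\le T^{m+2+\gamma}$.

By Lemma 4 the system has an exact solution in $[0,1]^N$. Now let $\mathsf u\ge0$ be arbitrary, let $\rho=\|M\mathsf u-d\|_1$, and let $a$ be the final register content. The input error $e_0(y)$ is at most the residual of (12), and $6\cdot5^L\le30T$. Thus (6) gives $e_a(z)\le30T\rho$. The claim $(o,1-\operatorname{out}(\Pi))$ is false for $a$, so the corresponding entry of $z$ is at most $e_a(z)$. By (12),

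$$|u_0-\operatorname{out}(\Pi)|\le q^me_a(z)+\rho\le31q^mT\rho .\tag{13}$$

**Layout in time.** The blocks form a tree, and different blocks of the same level have no variable in common. Order the variables as $u_0,\dots,u_{N-1}$ by a depth-first traversal, starting with $u_0$. The variables of each block, including those of its descendants, then form an interval of time.

An equation is *owned* by a block if it belongs to that block and to none of its children. A block owns at most $(m+1)qn_c^2$ equations, and they involve only variables in its interval.

Introduce one group of $(m+1)qn_c^2$ states for each level, and one group for (12). This gives $n_x=(\log T)^{O(1)}$. The $j$th equation owned by any block of level $\ell$ is assigned to state $j$ of group $\ell$. Let $B_t$ contain the coefficients of $u_t$ in these positions. This is unambiguous, since $u_t$ lies in at most one block of each level. Let $\bar x_0$ be minus the right-hand side of (12) in the boundary group, and zero elsewhere. The dynamics are

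$$x_{t+1}=x_t+B_tu_t .$$

Group $\ell$ is *inspected* at time $t$ if $u_{t-1}$ is the last variable of a block of level $\ell$. The boundary group is inspected at time $N$, when it equals the residual vector of (12).

At an inspection, group $\ell$ holds the sum of the residual vectors of the equations owned by all completed blocks of level $\ell$. The first of these residual vectors is therefore an inspected value, and each later one is the difference of two consecutive inspected values. Let $\xi$ collect all inspected entries, of which there are at most $Nn_x$. Then $\rho=0$ implies $\xi=0$, and always

$$\rho\le2\|\xi\|_1 .\tag{14}$$

**Cost.** Let $Q_{x,t}$ have the diagonal entry

$$\omega\triangleq8N^3n_x(124q^mT)^2$$

on the groups inspected at time $t$, and zero elsewhere. Then $J=\frac12\|\mathsf u\|_2^2+\frac\omega2\|\xi\|_2^2$. The exact solution shows that $J(\mathsf u^*)\le N/2$. If $J(\mathsf u)\le N^2$, then (14) and the Cauchy–Schwarz inequality give

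$$\rho^2\le4Nn_x\|\xi\|_2^2\le8N^3n_x/\omega=(124q^mT)^{-2}.$$

Inserting this in (13) proves property 3.

**Space.** A variable or equation is addressed by at most $L$ pairs of a batch number and a claim, followed by a local index with $O(D\log q)=o(\log T)$ bits. By (11), the address has $O(\log T)$ bits. All blocks of one level have the same size, so addresses and times are converted into each other by integer arithmetic. Each coefficient is found by reading at most one instruction and evaluating a polynomial $g$ or $\Lambda_l$ over $\mathbb F_q$. All numerators and denominators are $T^{O(1)}$. ∎

**Remark 2.** The Hessian of $J$ has all eigenvalues between $1$ and $N^{O(1)}$, so the hardness is not caused by exponential ill-conditioning. By property 3, the output is also revealed by any feasible input sequence whose cost is within a factor $N$ of the optimum.

## 5 Parallel Lower Bounds

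### 5.1 Constrained MPC and linear programs

Let $b$ denote the largest bit length of an entry of the data.

**Theorem 2.** *Consider parallel algorithms that solve (1) with polynomial work, even only for $n_u=1$ and $A_t=I$.*

1. *Under Assumption 1, none has time $(n_x\,b\log N)^{O(1)}$.*
2. *Under Assumption 2, none has time $N^{1/4-\delta}(n_x\,b)^{O(1)}$, for any $\delta\in(0,1/4)$.*

*Proof.* Apply the algorithm to the problem from Theorem 1 and round its answer. Since $1/4+1/5<1/2$, this gives $\operatorname{out}(\Pi)$. The reduction adds polynomial work and time $O(\log^2T)$.

For the first statement, take any language in $\mathsf{SC}$, its constant $\sigma$, and an integer $m\ge2$ with $m>\sigma$. The resulting time is polylogarithmic, so the language is in $\mathsf{NC}$.

For the second statement, take $m=2$, $\sigma=3/2$ and $\gamma=\delta$. Since $(4+\delta)(1/4-\delta)\le1-3\delta$, the resulting time is $O(T^{1-\delta})$. ∎

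**Remark 3.** Rational linear systems can be solved in $\mathsf{NC}$ [18]. Consider any method whose iterations consist of polynomially many simultaneous Newton steps and other $\mathsf{NC}$ computations, on numbers of polynomial length. Under Assumption 2 it needs $N^{1/4-o(1)}$ iterations on problems with polylogarithmically many states. This holds for interior-point, active-set and splitting methods alike.

For an LP with equality constraints and bounds, let $\tau$ be the width of a given tree decomposition of its dual graph. As in [7], this graph joins two equations when they share a variable.

**Corollary 1.** *Consider parallel algorithms with polynomial work that return a feasible, $\varepsilon$-optimal point of an LP with $n$ variables. Under Assumption 1, none has time $(\tau\log(n/\varepsilon))^{O(1)}$. Under Assumption 2, none has time $n^{1/4-\delta}(\tau\log(n/\varepsilon))^{O(1)}$. This holds even for data with $O(\log n)$ bits and a known feasible point at distance at least $1/2$ from all bounds.*

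*Proof.* With $M$ and $d$ from Theorem 1, minimize $|s^+|+|s^-|$ subject to

$$M\mathsf u+s^+-s^-=d,\qquad0\le\mathsf u\le1,\qquad0\le s^\pm\le R .$$

For a suitable $R=N^{O(1)}$, setting every $u_t=1/2$ extends to the required interior point. Let bag $t$ contain (12) and the equations owned by the blocks containing $u_t$. These bags form a path decomposition of width less than $n_x$. Also $n\le N(1+2n_x)$.

The optimal value is zero. By (13), a feasible point with value at most $\varepsilon=1/(124q^mT)$ reveals $\operatorname{out}(\Pi)$. The proof of Theorem 2 now applies. ∎

Thus, unless $\mathsf{SC}\subseteq\mathsf{NC}$, the iteration count discussed in [7, Sec. 1.2.3] cannot be attained by iterations that are themselves in $\mathsf{NC}$.

### 5.2 Convex stage costs given by an oracle

No assumption is needed when the stage costs are black boxes. Consider

$$\min\ \sum_{t=0}^{N-1}f_t(u_t)+\sum_{t=1}^N\|W_tx_t\|_1\quad\text{s.t.}\quad x_0=\bar x_0,\quad x_{t+1}=x_t+B_tu_t,\quad u_t\in[0,1]^{n_u}.\tag{15}$$

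The data $\bar x_0$, $B_t$ and $W_t$ are known. Each convex function $f_t$ comes with an oracle that returns its value and a subgradient at any point of $[0,1]^{n_u}$. Queries are made in simultaneous rounds, and computation between rounds is unrestricted.

**Theorem 3.** *For every $\delta\in(0,1/3)$ there are distributions over problems (15), with arbitrarily large $N$, such that the following holds.*

1. *$n_x,n_u=(\log N)^{O(1)}$, each $f_t$ is $7$-Lipschitz in the $1$-norm, and the optimal value is zero.*
2. *Any randomized algorithm with $N^{O(1)}$ queries and at most $N^{1/3-\delta}$ rounds finds a feasible input sequence of cost at most $N^{-2}$ with probability at most $1/2+o(1)$.*

*Proof.* Take $m=1$ and $D=S=\lceil(\log T)^2\rceil$. Let $q$ be the smallest prime above $D^h$, for a large constant $h$. Replace the instructions by independent, uniformly random maps $F_1,\dots,F_T$ of $\{0,1\}^S$ into itself. Two parts of the construction are replaced by nonnegative stage costs, which from now on count as part of $\rho$.

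**Mixing chains.** Let $\mathcal K$ be the polyhedral cone of pairs $(v,v')$ that extend to exact assignments of a mixing chain. Replace each chain by one stage. Its input is a copy of $(v,v')$, tied to the original vectors by equations, and its cost is the $1$-norm distance to $\mathcal K$. The expressions in (5) are $1$-Lipschitz in $(v,v')$, so Lemma 1 remains valid.

**Blocks of level zero.** The block for a map $F$ is one stage with input $(y,z)$ and cost

$$g(y,z)=\max\Big\{g_0(y,z),\ \max_a\big[e_{F(a)}(z)-5e_a(y)\big]\Big\},$$

where

$$g_0=\big||z|-|y|\big|+3\beta(y),\qquad\beta(y)=\sum_r\Big|\sum_ky_{(r,k)}-\frac{|y|}{q}\Big| .$$

This function is convex, positively homogeneous and $7$-Lipschitz. It satisfies (6) with $\rho=g$, gain $5$ and sensitivity $6$. For $a'\ne a$, the polynomials $P_a$ and $P_{a'}$ agree at fewer than $\kappa q$ points, so $e_{a'}(E(a))\ge1-\kappa$. Hence $g(E(a),E(F(a)))=0$.

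Lemma 3, the first statement of Lemma 4, and (13) now hold with the same proofs. Give each remaining vector variable one stage, use the layout from Theorem 1, and let $W_t$ select the inspected states. Each level multiplies the number of stages by at most $4Kn_c\le q^3$. By (11), $T\le N\le T^{3h/(h-2)+o(1)}$, so $N^{1/3-\delta}\le T-1$ for large $h$ and $T$.

By (14), $\rho$ is at most twice the cost. By (13), an input sequence of cost at most $N^{-2}$ therefore reveals bit $o$ of $F_T\circ\dots\circ F_1(0)$.

**Information in one query.** If the term with index $a$ exceeds $g_0$, then $e_{F(a)}(z)\le|z|$ implies

$$5e_a(y)<|y|-3\beta(y).\tag{16}$$

For $a\ne a'$, the claims true for both have total mass at most $\kappa|y|+\beta(y)$. Therefore

$$e_a(y)+e_{a'}(y)\ge(1-\kappa)|y|-\beta(y).$$

If (16) held for both $a$ and $a'$, it would follow that $(3-5\kappa)|y|+\beta(y)<0$, which is impossible. So at most one $a$ satisfies (16), and it is determined by $y$ alone. Let the oracle return a subgradient of $g_0$, chosen by a fixed rule, whenever $g_0$ attains the maximum. Otherwise it returns the gradient of the term with index $a$. Each query is then answered with at most one evaluation of one $F_i$.

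**Number of rounds.** What remains is the standard argument for hash chains, see, e.g., [20]. Draw independent uniform maps $F_i'$ and strings $a^1,\dots,a^T$, and set $a^0=0$. Let $F_i$ equal $F_i'$ except that $F_i(a^{i-1})=a^i$. This gives the correct distribution.

Consider a modified run in which round $j$ is answered using $F_i$ for $i\le j$ and $F_i'$ for $i>j$. Its queries in round $j$ are independent of $a^j,\dots,a^T$. An answer can differ from the true one only if it evaluates a map with $i>j$ at $a^{i-1}$. This has probability at most $2^{-S}$ per query. The two runs therefore agree except with probability $N^{O(1)}2^{-S}=o(1)$. After at most $T-1$ rounds, the result of the modified run is independent of $a^T$, so it gives the correct bit with probability at most $1/2$. ∎

### 5.3 Stochastic dynamic programming

Deterministic dynamic programming on a finite state set can be parallelized in time [2, 10]. It is remarked in [2] that the stochastic case is hard to treat in the same way. Consider the Bellman recursion

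$$V_t(i)=\max_{u\in\{0,1\}}\sum_jp_t(j\mid i,u)V_{t+1}(j),\qquad V_N(i)\in\{0,1\},\tag{17}$$

with explicitly listed rational transition probabilities. Let $\mathrm{DP}_k$ be the problem of distinguishing $V_0(i_0)=1$ from $V_0(i_0)\le1/2$ when there are at most $(\log N)^k$ states.

**Theorem 4.** *Each $\mathrm{DP}_k$ is solvable in $\mathsf{SC}$, and every language in $\mathsf{SC}$ reduces in logarithmic space to some $\mathrm{DP}_k$. Hence all $\mathrm{DP}_k$ are solvable in $\mathsf{NC}$ if and only if $\mathsf{SC}\subseteq\mathsf{NC}$. Under Assumption 2, for every $\delta>0$ some $\mathrm{DP}_k$ cannot be solved with polynomial work in time $O(N^{1/7-\delta})$.*

*Proof.* See Appendix A.2. ∎

## 6 Conclusions

It has been shown that one sign constraint per stage allows a linear-quadratic control problem with few states and low precision to carry out any long computation with small memory. Under Assumption 1, the polylogarithmic solution time of the parallel Riccati recursion therefore does not extend to the inequality constrained problem. The same obstruction applies to LPs of small treewidth and to stochastic dynamic programming, and it is unconditional for black-box convex costs.

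The exponents are not shown to be optimal. The lower bound for (1) is $N^{1/4-o(1)}$, while interior-point methods combined with [1] give about $N^{1/2}$. The results are also asymptotic and concern the worst case. The state dimension is a large power of $\log N$, so nothing is claimed for a fixed $n_x$. Closing the gap between the exponents is left for future work.

## Appendix

### A.1 Proof of Lemma 1

Let $(r,k)$ be false for $a$, and let $g$ define an option in line move $i$. Let $g^*$ be the restriction of $P_a$ to the line through $r$ in direction $i$. Then $g(r_i)=k\ne g^*(r_i)$. Thus $g$ and $g^*$ are different polynomials of degree less than $D$, and they agree at fewer than $D$ points. Hence (4) holds with $a'=a$ and $\theta=1-D/q$. Applying it $m$ times and using $\theta^m\ge1-\kappa$ gives (5).

If $e_a(v)=0$, send the mass of each claim through the option $g^*$. All claims stay true, and each coordinate of $r$ is replaced by an independent uniform element. The final vector is $|v|E(a)$, and no variable exceeds the total mass. ∎

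### A.2 Proof of Theorem 4

**Membership.** Run (17) backward in time, store two consecutive value vectors, and compute each step with error at most $1/(10N)$. The recursion is nonexpansive in the maximum norm, so the final error is at most $1/10$. This takes polynomial time and polylogarithmic memory.

For hardness, the first equation in (8) has no counterpart in an MDP. The split block is therefore replaced by repetition. Let $m$, $D$ and $q$ be as in Theorem 1, with $h$ a sufficiently large constant.

**Protocols.** In a *protocol*, a controller repeatedly chooses an option and chance responds. The protocol starts with a claim, and it ends with a claim or rejects. It has *error $\epsilon$ for $F$* if the following holds for every $a$.

- From a claim true for $F(a)$, the controller can reach a claim true for $a$ with probability one.
- From a claim false for $F(a)$, no strategy reaches a claim true for $a$ with probability above $\epsilon$.

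The instruction move (7) has error $3/4$. It is the protocol of level zero.

Two claims can be *merged* by a standard device, cf. [11]. Run the $m$ line moves on both claims, using the same random $s$ for both in each move. The two points then coincide. Reject if the two values differ, and otherwise return the common claim. Two true claims can always be merged into a true one. If either claim is false, Appendix A.1 shows that the result is a true claim with probability at most $\kappa$.

Given a protocol with error at most $3/4$, run it

$$R=\lceil\log_{4/3}(1/\kappa)\rceil$$

times from the same claim $c$. Merge each result into an accumulated claim $\bar c$, which is initially empty. If $c$ is false and the final $\bar c$ is true, then either all runs returned true claims or some merge failed. The new error is therefore at most $(3/4)^R+R\kappa\le(R+1)\kappa$.

A protocol of level $\ell+1$ consists of

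$$K'=\big\lfloor1/\big(2(R+1)\kappa\big)\big\rfloor$$

such repeated protocols of level $\ell$, for consecutive batches taken in reverse order. Its error is at most $1/2$, so the recursion can continue.

Pad the program and take $L'=\lceil\log_{K'}T\rceil$ levels. Start from the claim $(o,1)$, and give terminal reward one exactly to the claims $(r,0)$. These are the claims true for the initial registers. The value is $1$ if $\operatorname{out}(\Pi)=1$, and at most $1/2$ otherwise.

**Layout in time.** The MDP has the states in $\mathcal C$, an absorbing rejecting state, and auxiliary states tagged by a level. A protocol of level $\ell$ is realized by a segment of $H_\ell$ stages. The segment starts in $\mathcal C$, ends in $\mathcal C$ or rejects, and never moves a state with a tag above $\ell$.

A choice among several options is spread over one stage per option. The two actions are to take the current option, if it is admissible, or to wait. The state records whether the choice has been made, and a final stage rejects if it has not. Thus $H_0=O(1)$, and a merge takes $O(mq^{2D})$ stages.

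While level $\ell+1$ calls level $\ell$, it must remember the pair $w=(c,\bar c)$. This pair is stored in the time index. The call has one slot of $H_\ell+2$ stages for each of the $n_c(n_c+1)$ values of $w$. The slot for $w$ consists of

1. one stage that sends the tagged state $(\ell+1,w)$ to $c\in\mathcal C$;
2. a copy of the segment of level $\ell$;
3. one stage that sends every $c'\in\mathcal C$ to the tagged state $(\ell+1,w,c')$.

During all other slots of the call, the state has tag $\ell+1$ and does not move. Hence $w$ is restored correctly. The following merge uses states that hold three claims and a move number. The batch number and the repetition number are determined by the time. The total number of states is therefore $O(L'mn_c^3)=(\log T)^{O(1)}$, and the MDP has the same value as the protocol.

The segment lengths satisfy

$$H_{\ell+1}\le K'R\big[n_c(n_c+1)(H_\ell+2)+O(mq^{2D})\big].$$

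Since $K'R\le q/4$, induction gives $N=H_{L'}\le q^{(2m+3)L'}\,O(mq^{2D})$. Also $N\ge T$. Since $R=O(\log D)$, one has $K'\ge q/D^2$ for large $T$, so (11) holds with $L'$ and $K'$. Thus $N\le T^{2m+3+\gamma}$ for any fixed $\gamma>0$, provided that $h$ is large enough.

A stage has an address with $O(\log T)$ bits, so the construction runs in logarithmic space as in Theorem 1. This proves hardness for $\mathsf{SC}$. Taking $m=2$ and $\sigma=3/2$ gives $N\le T^{7+\gamma}$, and the last statement follows as in Theorem 2. ∎

## References

[1] I. Nielsen and D. Axehill. A parallel Riccati factorization algorithm with applications to model predictive control. arXiv:1407.6898, 2014.

[2] S. Särkkä and Á. F. García-Fernández. Temporal parallelisation of dynamic programming and linear quadratic control. arXiv:2104.03186, 2021.

[3] J. Sousa-Pinto. Rake-compress Riccati recursions for parallel scenario-tree model predictive control. arXiv:2608.01332, 2026.

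[4] L. Zhang, G. Bravo-Palacios, B. Plancher and S. Grammatico. Parallel dynamic programming for conic linear quadratic control. arXiv:2606.24632, 2026.

[5] R. D. C. Monteiro and I. Adler. Interior path following primal-dual algorithms. Part II: Convex quadratic programming. *Math. Programming* 44, 1989.

[6] L. Wu and R. D. Braatz. A direct optimization algorithm for input-constrained MPC. arXiv:2306.15079, 2023.

[7] S. Dong, Y. T. Lee and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. *STOC*, 2021. arXiv:2011.05365.

[8] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2, 2018.

[9] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.

[10] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.

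[11] S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: Interactive proofs for Muggles. *J. ACM* 62, 2015.

[12] Y. T. Kalai, R. Raz and O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[14] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

[15] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39, 1992.

[16] L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoret. Comput. Sci.* 113, 1993.

[17] O. Reingold, G. N. Rothblum and R. D. Rothblum. Constant-round interactive proofs for delegating computation. *STOC*, 2016.

[18] R. Greenlaw, H. J. Hoover and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

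[19] D. Boneh, J. Bonneau, B. Bünz and B. Fisch. Verifiable delay functions. *CRYPTO*, 2018.

[20] M. Mahmoody, T. Moran and S. Vadhan. Publicly verifiable proofs of sequential work. *ITCS*, 2013.
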